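\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Global optimality and uniqueness criteria for indefinite weights on an interval with asymmetric Robin parameters and a background potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimise the positive principal eigenvalue of $-u''+qu=\lambda mu$ on $(0,1)$ over the rearrangements of a bounded, possibly sign-changing weight. The potential $q\ge0$ is bounded, and the Robin parameters $\beta_0,\beta_1\in[0,\infty]$ are not both zero. For two-valued weights and $q=0$, Schneider, Schneiderov\'a and Zhang gave a necessary condition for the optimal placement. We prove a sufficient condition: a critical weight is a global minimiser if its eigenfunction obeys a pointwise gradient inequality. From this we obtain uniqueness of the minimiser, and a necessary and sufficient characterisation of it, in two situations. In the first, $q$ is single-well and both Robin parameters exceed a threshold which cannot be lowered in general. In the second, $q$ is nondecreasing and $\beta_0\le\beta_1$, with $q$ nonconstant if $\beta_0=\beta_1$. For a constant potential of any size we determine all minimisers, and for two-valued weights this gives a closed classification of the optimal placement. Examples show that uniqueness can fail outside our hypotheses.
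\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; asymmetric Robin parameters; rearrangement class; single-well potential; uniqueness

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 34L15, 35P15, 49K15, 92D25.

\section{Introduction}\label{sec:intro}

Consider a population which diffuses in the habitat $(0,1)$, grows at the rate $\nu m(x)$, suffers a fixed mortality $q(x)$, and leaks through the two ends. In the logistic model $u_t=u_{xx}+(\nu m-q)u-u^2$, it persists exactly when $\nu>0$ exceeds the positive principal eigenvalue $\lambda(m)$ of
\begin{equation}\label{eq:pb}
\left\{
\begin{aligned}
&-u''+qu=\lambda mu\quad\text{in }(0,1),\\
&u'(0)=\beta_0u(0),\qquad u'(1)=-\beta_1u(1);
\end{aligned}
\right.
\end{equation}
see \cite{CC03}. Throughout, $q\in L^\infty(0,1)$ is nonnegative and $\beta_0,\beta_1\in[0,\infty]$ satisfy $\beta_0+\beta_1>0$. The value $\infty$ stands for a Dirichlet condition. We set $\lambda(m)=\infty$ if $m\le0$ a.e.

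The available resources are described by a \emph{profile}. This is a nonincreasing function $w:[0,1]\to\mathbb R$, left-continuous on $(0,1]$, with $w(0)=w(0+)>0$. We study
\begin{equation}\label{eq:min}
\begin{aligned}
\lambda_*&:=\inf_{m\in\mathcal M(w)}\lambda(m),\\
\mathcal M(w)&:=\Big\{m\in L^\infty(0,1);\ \int_Am\le\int_0^{|A|}w\ \text{ for all measurable }A\subseteq(0,1)\Big\}.
\end{aligned}
\end{equation}
The class $\mathcal M(w)$ contains all rearrangements of $w$, and every minimiser is one of them (Lemma~\ref{lem:exist}). The most studied example is the bang--bang profile
\begin{equation}\label{eq:bb}
w=\kappa\chi_{[0,c]}-\chi_{(c,1]},\qquad \kappa>0,\quad 0<c<1.
\end{equation}
The usual class $\{-1\le m\le\kappa,\ \int m\le\kappa c-(1-c)\}$ then lies between the rearrangements of $w$ and $\mathcal M(w)$, so it has the same minimisers.

Extremal problems of this kind for strings go back to Kre\u{\i}n \cite{Krein} and to Beesack and Schwarz \cite{BS}; see also Bandle \cite{Bandle}. For \eqref{eq:bb} with $q=0$, Lou and Yanagida \cite{LY} solved the Neumann problem. The case $\beta_0=\beta_1$ was settled by Cantrell and Cosner \cite{CC91}, Hinterm\"uller, Kao and Laurain \cite{HKL}, and Lamboley, Laurain, Nadin and Privat \cite{LLNP}: the favourable set is an interval, which jumps from the boundary to the centre at a critical Robin parameter. Drift and anisotropic diffusion are considered in \cite{CDP,PPS}. For general profiles and $q=0$, Anedda and Cuccu \cite{AC} prove existence and the first-order condition under Robin conditions.

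The closest work is that of Schneider, Schneiderov\'a and Zhang \cite{SSZ}, who allow $\beta_0\ne\beta_1$ for the profile \eqref{eq:bb}. For $q=0$ they show that an optimal favourable set is an interval $(a,a+c)$, and that either $a\in\{0,1-c\}$ or $u(a)=u(a+c)$ \cite[Theorem~11]{SSZ}. This condition does not decide which candidate is optimal, or how many optimal placements there are. For constant $q$ they prove that optimal placements accumulate at unperturbed ones as $q\to0$. They leave open both a closed classification for $q=0$ and the placement problem for positive potentials.

Our first aim is a \emph{sufficient} condition for global optimality, valid for every profile and every potential. Theorem~\ref{thm:criterion} shows that a weight satisfying the first-order condition is a minimiser if its eigenfunction obeys a pointwise lower bound on the gradient. If the bound is strict, that weight is the only minimiser.

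Our second aim is to solve the placement problem with this condition, with no smallness assumption on $q$. For every profile we prove the following.
\begin{itemize}
\item If $q$ is single-well, optimal eigenfunctions are unimodal. If also $\beta_i^2>q(i)-\lambda_*w(1)$ for $i=0,1$, the minimiser is unique (Proposition~\ref{prop:unimodal} and Theorem~\ref{thm:well}).
\item If $q$ is nondecreasing and $\beta_0\le\beta_1$, with $q$ nonconstant when $\beta_0=\beta_1$, the minimiser is unique however small the Robin parameters are. It is the only critical weight whose eigenfunction is unimodal with $u(0)\ge u(1)$ (Theorem~\ref{thm:monotone}).
\item If $q$ is constant, all minimisers are obtained from one scalar Riccati equation (Theorem~\ref{thm:constant}). For \eqref{eq:bb} this gives a closed classification (Corollary~\ref{cor:closed}).
\end{itemize}
For other data we make no uniqueness claim, and Proposition~\ref{prop:examples} shows that uniqueness can fail.

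Several ingredients are borrowed. Transplanting a logarithmic derivative onto the level sets of a competitor is the idea of Bossel \cite{Bossel} and Daners \cite{Daners}. Here we split the logarithmic derivative into two monotone parts and transplant only one of them, which allows the potential to stay in place. The resulting criterion is an analogue of the Bakry--\'Emery criterion \cite{BE}, and the completion of the square follows its transport proof \cite{Cordero}. The unimodality argument builds on the monotone rearrangements used in \cite{LLNP,SSZ}.

The rest of this section contains the variational preliminaries. Section~\ref{sec:criterion} proves the sufficient condition. Section~\ref{sec:potential} treats single-well and monotone potentials, and Section~\ref{sec:explicit} gives the explicit solutions and the counterexamples.

Let $H$ be the space of functions in $H^1(0,1)$ which vanish at the Dirichlet ends, and put
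\[
Q(v):=\int_0^1(v'^2+qv^2)+\sum_{i:\,\beta_i<\infty}\beta_iv(i)^2 .
\]
This form is coercive on $H$, and
\[
\lambda(m)=\inf_{v\in H,\ \int mv^2>0}\frac{Q(v)}{\int mv^2}.
\qquad\text{We also set}\qquad
\mu(m):=\min_{v\in H\setminus\{0\}}\frac{Q(v)-\int mv^2}{\int v^2}.
\]
The eigenvalue $\mu(m)$ is simple. Its eigenfunction lies in $W^{2,\infty}(0,1)$ and is taken positive on $[0,1]$, except at a Dirichlet end, where its derivative is nonzero. For $t>0$, the number $\mu(tm)$ has the sign of $\lambda(m)-t$. This gives the following familiar equivalence; compare \cite{CGIKO,LLNP}.

\begin{lemma}\label{lem:equiv}
Let $m\in\mathcal M(w)$ and $t=\lambda(m)<\infty$. Then $\lambda(m)$ and $\mu(tm)=0$ have the same eigenfunction. The weight $m$ is a minimiser (the only minimiser) of $\lambda$ on $\mathcal M(w)$ if and only if $tm$ is a minimiser (the only minimiser) of $\mu$ on $\mathcal M(tw)$.
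\end{lemma}

We write $f^*$ for the nonincreasing rearrangement of $f$. A weight $m$ is \emph{critical} if it is a rearrangement of $w$ and
\[
m=\psi(u)\ \text{ a.e., for some nondecreasing }\psi:[0,\infty)\to[w(1),w(0)],
\]
where $u$ is the eigenfunction of $\lambda(m)$. In that case $\psi(u^*)=w$ a.e. We define \emph{$\mu$-critical} weights in the same way, using the eigenfunction of $\mu(m)$. The next lemma is standard \cite{Burton,AC}; we include a proof for our class of weights.

\begin{lemma}\label{lem:exist}
Both $\lambda$ and $\mu$ attain their infima on $\mathcal M(w)$. Their minimisers are critical and $\mu$-critical, respectively.
\end{lemma}

\begin{proof}
For continuous $\rho\ge0$ and $m\in\mathcal M(w)$,
\begin{equation}\label{eq:HL}
\int_0^1m\rho=\int_0^\infty\Big(\int_{\{\rho>t\}}m\Big)dt\le\int_0^1w\rho^*.
\end{equation}
By Ryff's theorem \cite{Ryff}, the two maps
\begin{equation}\label{eq:ryff}
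s_\rho^\pm(x):=|\{\rho>\rho(x)\}|+|\{z;\ \rho(z)=\rho(x),\ \pm(x-z)>0\}|
\end{equation}
preserve Lebesgue measure and satisfy $\rho=\rho^*\circ s_\rho^\pm$ a.e. Hence the rearrangements $m^\pm=w\circ s^\pm_\rho$ give equality in \eqref{eq:HL}.

The functional $F(v)=\int w\,(v^2)^*$ is continuous under uniform convergence. By the direct method, $Q$ has a minimiser on $\{F=1\}$, and $Q-F$ has one on $\{\int v^2=1\}$. The corresponding weights $m^+$, with $\rho=v^2$, minimise $\lambda$ and $\mu$.

Let $m$ be any minimiser of either problem, with eigenfunction $u$, and take $\rho=u^2$. By \eqref{eq:HL}, $u$ also minimises the Rayleigh quotients of $m^\pm$, with the same value. Subtracting the eigenvalue equations gives $m=m^+=m^-$ a.e. On each level set of $u$, the weight $m^+$ is nonincreasing and $m^-$ is nondecreasing, so $m$ is a.e.\ constant there. Thus $m=\psi(u)$ with $\psi(t)=w(|\{u>t\}|+\frac12|\{u=t\}|)$.
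\end{proof}

\section{The 1-dimensional optimality criterion}\label{sec:criterion}

We shall need the main inequality on subintervals too, so we work on $(0,L)$. Let $r\in L^\infty(0,L)$ and $b_0,b_1\in[0,\infty]$. Define $H_L$ and $Q_L$ like $H$ and $Q$, with potential $r$ and Robin parameters $b_0,b_1$. Let $\psi:[0,\infty)\to\mathbb R$ be bounded and nondecreasing. Suppose that $u\in W^{2,\infty}(0,L)$ is positive in $(0,L)$, satisfies the boundary conditions, and solves
\begin{equation}\label{eq:semi}
-u''+ru=\psi(u)u .
\end{equation}
Put
\[
G(t):=2\int_0^t\tau\psi(\tau)\,d\tau,\qquad Z:=u'^2+G(u)-ru^2,\qquad p:=\frac{u'}{u}.
\]
Equation \eqref{eq:semi} gives, almost everywhere,
\begin{equation}\label{eq:first}
p'=r-\psi(u)-p^2,\qquad \big(u'^2+G(u)\big)'=r\,(u^2)'.
\end{equation}
If $r$ is monotone on $[x,y]$, a Stieltjes integration by parts therefore yields
\begin{equation}\label{eq:Z}
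Z(y)-Z(x)=-\int_x^yu^2\,dr .
\end{equation}

The function $\Phi(t):=G(t)/t^2=2\int_0^1\theta\psi(\theta t)\,d\theta$ is continuous and nondecreasing, and $\Phi\le\psi$ on $(0,\infty)$. We extend it continuously to $t=0$ and define
\[
\varphi:=\Phi(u),\qquad \gamma(x):=\int_0^x\big(\psi(u)-\varphi\big),\qquad h:=p+\gamma .
\]
Thus $\gamma$ is Lipschitz and nondecreasing, and $p=h-\gamma$ is the splitting mentioned in the introduction.

\begin{lemma}\label{lem:twopoint}
Assume $Z\ge0$ a.e. Then $h$ is nonincreasing and $u$ is log-concave. For $x\in(0,L)$ and $y\in[0,L]$, with $\xi=\gamma(x)-\gamma(y)$,
\begin{equation}\label{eq:D}
D(x,y):=\varphi(x)-\varphi(y)-2p(x)\xi-\xi^2\ge0 .
\end{equation}
If $Z>0$ a.e., then $D(x,y)=0$ implies $\xi=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:first}, $h'=r-p^2-\varphi=-Z/u^2\le0$. Hence $p=h-\gamma$ is nonincreasing as well. Differentiating $\varphi=G(u)/u^2$ gives $\varphi'=2p\gamma'$. Since $\xi^2=2\int_y^x(\gamma(x)-\gamma(z))\gamma'(z)\,dz$, we obtain
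\[
D(x,y)=2\int_y^x\big(h(z)-h(x)\big)\gamma'(z)\,dz ,
\]
which is nonnegative for either order of $x$ and $y$. The formula extends to $y\in\{0,L\}$ by monotone convergence. If $Z>0$ a.e., then $h$ is strictly decreasing, so $D(x,y)=0$ forces $\gamma'=0$ a.e.\ between $x$ and $y$.
\end{proof}

\begin{proposition}[Rearrangement inequality with a fixed potential]\label{prop:main}
Assume $Z\ge0$ a.e. If $v\in H_L\cap C^1[0,L]$ is positive in $(0,L)$, then
\begin{equation}\label{eq:main}
Q_L(v)\ge\int_0^L\psi(u^*)\,(v^*)^2,
\end{equation}
the rearrangements being taken on $(0,L)$. If $Z>0$ a.e., equality holds only when $v$ is a multiple of $u$.
\end{proposition}

\begin{proof}
Since $u$ is log-concave, there are nested intervals $I_s=[y_-(s),y_+(s)]$ of length $s\in[0,L]$ such that $\{u>u^*(s)\}\subseteq I_s\subseteq\{u\ge u^*(s)\}$. The restriction of $u$ to $I_s$ is equimeasurable with that of $u^*$ to $(0,s)$. Therefore
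\begin{equation}\label{eq:N}
N(s):=\gamma(y_+(s))-\gamma(y_-(s))=\int_0^s(\psi-\Phi)(u^*)\ge0,
\qquad \varphi(y_\pm(s))\ge\Phi(u^*(s)).
\end{equation}
Let $\rho=v^2$, and let $s(x)=s^+_\rho(x)$ be the map \eqref{eq:ryff} on $(0,L)$. We match each point $x$ with a point of the corresponding level of $u$ by setting
\[
y(x):=\begin{cases}y_-(s(x))&\text{if }v'(x)\ge0,\\ y_+(s(x))&\text{if }v'(x)<0,\end{cases}
\qquad \xi(x):=\gamma(x)-\gamma(y(x)).
\]

Integrating the identity $(v'-pv)^2=v'^2+(p'+p^2)v^2-(pv^2)'$ gives
\begin{equation}\label{eq:picone}
Q_L(v)-\int_0^L\psi(u)\rho=\int_0^L(v'-pv)^2 .
\end{equation}
At a Dirichlet end $pv$ is bounded and $pv^2\to0$, so this holds in all cases. By the definition of $D$,
\begin{align*}
(v'-pv)^2&=(v'-pv-\xi v)^2+\xi\rho'-(2p\xi+\xi^2)\rho\\
&=(v'-pv-\xi v)^2+\xi\rho'+\big(D(x,y)-\varphi+\varphi(y)\big)\rho .
\end{align*}
Insert this in \eqref{eq:picone}, and use $\int\gamma\rho'=[\gamma\rho]_0^L-\int(\psi(u)-\varphi)\rho$. The terms $\int\psi(u)\rho$ and $\int\varphi\rho$ cancel, leaving
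\begin{equation}\label{eq:split}
Q_L(v)=\mathcal E+\mathcal B+\int_0^L\varphi(y)\rho ,
\end{equation}
where
\[
\mathcal E:=\int_0^L\Big((v'-pv-\xi v)^2+D(x,y)\rho\Big)\ge0,\qquad
\mathcal B:=[\gamma\rho]_0^L-\int_0^L\gamma(y)\rho' .
\]

By the one-dimensional area formula, $\mathcal B$ is the integral over $0<t<\max\rho$ of
\begin{equation}\label{eq:level}
\gamma(L)\chi_{\{\rho(L)>t\}}-\gamma(0)\chi_{\{\rho(0)>t\}}-\sum_{x:\,\rho(x)=t}\gamma(y(x))\sgn\rho'(x).
\end{equation}
By Sard's theorem, almost every such $t$ is a regular value different from $\rho(0)$ and $\rho(L)$. The set $\{\rho>t\}$ is then a nonempty finite union of intervals. Let $\sigma(t)$ be its measure, so that $s(x)=\sigma(t)$ whenever $\rho(x)=t$. The right end of each interval contributes to \eqref{eq:level} either $\gamma(y_+(\sigma(t)))$ or $\gamma(L)$. The left end contributes either $-\gamma(y_-(\sigma(t)))$ or $-\gamma(0)$. As $\gamma$ is nondecreasing, each interval contributes at least $N(\sigma(t))\ge0$. Hence
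\[
\mathcal B\ge\int_0^{\max\rho}N(\sigma(t))\,dt=\int_0^L(\psi-\Phi)(u^*)\,\rho^* .
\]
Since $s$ preserves measure and $\rho=\rho^*\circ s$, the second part of \eqref{eq:N} gives
\[
\int_0^L\varphi(y)\rho\ge\int_0^L\Phi(u^*)\,\rho^*.
\]
Adding these two bounds in \eqref{eq:split} proves \eqref{eq:main}.

Equality requires $\mathcal E=0$. If $Z>0$ a.e., Lemma~\ref{lem:twopoint} then gives $\xi=0$ a.e. Hence $v'=pv$, and $v$ is a multiple of $u$.
\end{proof}

\begin{theorem}[Global optimality criterion]\label{thm:criterion}
Let $m=\psi(u)$ be a critical weight such that
\begin{equation}\label{eq:gradient}
u'^2+2\lambda(m)\int_0^ut\psi(t)\,dt\ge qu^2\qquad\text{a.e. in }(0,1).
\end{equation}
Then $m$ is a minimiser of \eqref{eq:min}. If the inequality is strict a.e., then $m$ is the only minimiser.
\end{theorem}

\begin{proof}
Let $\tilde m\in\mathcal M(w)$ have a finite eigenvalue, with eigenfunction $v$. Apply Proposition~\ref{prop:main} with $L=1$, $r=q$, $b_i=\beta_i$, and $\lambda(m)\psi$ in place of $\psi$. Together with \eqref{eq:HL}, it gives
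\[
\lambda(\tilde m)\int\tilde mv^2=Q(v)\ge\lambda(m)\int w\,(v^*)^2\ge\lambda(m)\int\tilde mv^2 .
\]
Thus $\lambda(\tilde m)\ge\lambda(m)$. In the strict case, equality makes $v$ a multiple of $u$, and the two eigenvalue equations give $\tilde m=m$.
\end{proof}

\section{Optimal placement in a fixed background potential}\label{sec:potential}

\subsection{Single-well potentials}

We call $q$ \emph{single-well} if it is nonincreasing on $[0,x_*]$ and nondecreasing on $[x_*,1]$ for some $x_*\in[0,1]$. We take such a $q$ to be continuous at $0$ and $1$. Monotone and convex potentials are examples. A function is \emph{unimodal} if all its superlevel sets are intervals.

\begin{proposition}[Unimodality]\label{prop:unimodal}
If $q$ is single-well, every minimiser of $\lambda$ or $\mu$ on $\mathcal M(w)$ has a unimodal eigenfunction. In particular, for the profile \eqref{eq:bb} every optimal favourable set is an interval, up to a null set.
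\end{proposition}

\begin{proof}
By Lemma~\ref{lem:equiv} it suffices to treat a minimiser $m=\psi(u)$ of $\mu$. Suppose that there are $x'<x''$ with
\[
t:=\min_{[x',x'']}u<\min\{u(x'),u(x'')\},
\]
and let $x_1$ be a point where this minimum is attained. After reflecting the whole problem if necessary, $q$ is nondecreasing on $[x_1,1]$. We may then take $x_1$ to be the last minimum point in $[x',x'']$. We have $t>0$ and $u'(x_1)=0$. So the contributions of $[0,x_1]$ and $[x_1,1]$ to $Q(u)-\int(m+\mu(m))u^2$ vanish separately.

Let $\hat u$ be the nonincreasing rearrangement of $u$ on $[x_1,1]$. Then $\hat u(1)\le u(1)$. On that interval the P\'olya and Hardy--Littlewood inequalities \cite{Kawohl} give $\int\hat u'^2\le\int u'^2$ and $\int q\hat u^2\le\int qu^2$. Define
\[
(\tilde u,\tilde m):=(u,m)\ \text{ on }[0,x_1],\qquad
(\tilde u,\tilde m):=\big(t\hat u/\hat u(x_1),\,\psi(\hat u)\big)\ \text{ on }(x_1,1].
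\]
Then $\tilde u\in H$, the weight $\tilde m$ is a rearrangement of $w$, and $Q(\tilde u)-\int(\tilde m+\mu(m))\tilde u^2\le0$. Hence $\tilde m$ is a minimiser with eigenfunction $\tilde u$. By Lemma~\ref{lem:exist}, it is a nondecreasing function of $\tilde u$.

Now $\tilde u\le t$ on $[x_1,1]$, while $\{x<x_1;\ t<u(x)<t+\varepsilon\}$ has positive measure for every $\varepsilon>0$. It follows that $\tilde m\le\psi(t+)$ a.e.\ on $(x_1,1)$, and the same bound holds for $m$. Thus $m=\psi(t+)$ a.e.\ on the maximal interval $(x_1,x_2)$ on which $u>t$. There $u''=Vu$, where $V=q-\mu(m)-\psi(t+)$ is nondecreasing.

Choose $y\in(x_1,x_2)$ with $u'(y)>0$. Since $u'(x_1)=0$, we must have $V(y)>0$. So $u$ is convex and increasing on $[y,x_2]$. This forces $x_2=1$, $u(1)>0$ and $u'(1)>0$, contrary to the boundary condition.
\end{proof}

\begin{theorem}[Uniqueness for single-well potentials]\label{thm:well}
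Let $q$ be single-well. A critical weight $m$ which satisfies
\begin{equation}\label{eq:wall}
\beta_i^2>q(i)-\lambda(m)\,w(1),\qquad i=0,1,
\end{equation}
is the only minimiser of \eqref{eq:min}. In particular, the minimiser is unique if $\beta_i^2>q(i)-\lambda_*w(1)$ for $i=0,1$. If $\beta_0=\beta_1=\infty$, there is exactly one critical weight.
\end{theorem}

\begin{proof}
Let $Z$ be the left side of \eqref{eq:gradient} minus the right side. By \eqref{eq:Z}, $Z$ is nondecreasing on $[0,x_*]$ and nonincreasing on $[x_*,1]$. At a Dirichlet end, $Z(i)=u'(i)^2>0$. At any other end, $\psi\ge w(1)$ gives
\[
Z(i)\ge\big(\beta_i^2+\lambda(m)w(1)-q(i)\big)u(i)^2>0 .
\]
So $Z>0$ on $[0,1]$, and Theorem~\ref{thm:criterion} applies. The other assertions follow from Lemma~\ref{lem:exist}.
\end{proof}

Since $\lambda_*$ is at most its Dirichlet value, the hypothesis holds for all sufficiently large $\beta_0$ and $\beta_1$.

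\subsection{Monotone potentials}

In this subsection we assume that
\begin{equation}\label{eq:M}
q\text{ is nondecreasing},\qquad \beta_0\le\beta_1,\qquad q\text{ is nonconstant if }\beta_0=\beta_1 .
\end{equation}
We take $q$ left-continuous on $(0,1]$ and continuous at $0$. The mirror image of \eqref{eq:M} is covered by reflection. A critical or $\mu$-critical weight is called \emph{oriented} if its eigenfunction is unimodal and satisfies $u(0)\ge u(1)$.

\begin{lemma}\label{lem:oriented}
Every minimiser of $\lambda$ or $\mu$ is oriented.
\end{lemma}

\begin{proof}
Let $m=\psi(u)$ be a minimiser. By Proposition~\ref{prop:unimodal}, we only need to exclude $u(0)<u(1)$. In that case $\beta_0\le\beta_1<\infty$. Let $\tilde u(x)$ be the larger of $u(x)$ and $u(1-x)$ for $x\le\frac12$, and the smaller for $x\ge\frac12$. Then $\tilde u\in H$ is equimeasurable with $u$ and has the same Dirichlet integral. Moreover,
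\[
Q(u)-Q(\tilde u)=(\beta_1-\beta_0)\big(u(1)^2-u(0)^2\big)+\int_0^{1/2}\big(q(1-x)-q(x)\big)\big(u(1-x)^2-u(x)^2\big)_+dx ,
\]
which is positive by \eqref{eq:M}. So $\psi(\tilde u)$ is a strictly better weight than $m$, a contradiction.
\end{proof}

For small Robin parameters, \eqref{eq:gradient} can fail at the minimiser. We shall instead apply Proposition~\ref{prop:main} on a subinterval. Assume $\beta_0<\infty$, and let $m=\psi(u)$ be an oriented $\mu$-critical weight. Put $p=u'/u$ and
\[
\ell(m):=\sup\{x;\ u(x)>u(0)\}\quad(\sup\emptyset:=0),\qquad V_m:=q-\mu(m)-w .
\]
Write $\ell=\ell(m)$. Then $u\ge u(0)=u(\ell)$ on $[0,\ell]$, and $u$ is nonincreasing on $[\ell,1]$. Hence $u=u^*$ on $[\ell,1]$, and
\begin{equation}\label{eq:tail}
m=w,\qquad (p+b)'=V_m-b^2+(b-p)(p+b)\qquad\text{a.e. in }(\ell,1)
\end{equation}
for every real constant $b$. The function $V_m$ is nondecreasing.

\begin{lemma}\label{lem:core}
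If $\ell>0$, then $V_m(\ell)<\beta_1^2$.
\end{lemma}

\begin{proof}
Suppose that $V_m(\ell)\ge\beta_1^2$, so that $\beta_1<\infty$. Integrating the second identity in \eqref{eq:first}, with $r=q-\mu(m)$, gives
\begin{equation}\label{eq:slopes}
u(0)^2\big(\beta_0^2-p(\ell)^2\big)=\int_0^\ell\big(u^2-u(0)^2\big)\,dq\ge0 .
\end{equation}
Thus $p(\ell)+\beta_1\ge\beta_1-\beta_0\ge0$, whereas $p(1)+\beta_1=0$. Apply variation of constants to \eqref{eq:tail} with $b=\beta_1$. Since $V_m\ge\beta_1^2$ on $[\ell,1]$, we find that $p(\ell)=-\beta_1$ and that $V_m=\beta_1^2$ a.e.\ in $(\ell,1)$.

In particular $\beta_0=\beta_1>0$. So $u'(0)>0$, and $u>u(0)$ on $(0,\ell)$ by unimodality. The integral in \eqref{eq:slopes} vanishes, hence $q$ is constant on $(0,\ell]$. If $\ell<1$, then $V_m$ is constant on $[\ell,1]$. So is $q$, because $q$ and $-w$ are both nondecreasing. This contradicts \eqref{eq:M}.
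\end{proof}

\begin{lemma}\label{lem:compare}
Let $m\ne\tilde m$ be oriented $\mu$-critical weights. Suppose that $L\in(0,1]$ satisfies $L\ge\max\{\ell(m),\ell(\tilde m)\}$ and $V_m(L)<\beta_1^2$. Then $\mu(\tilde m)>\mu(m)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:atL}
u'(L)^2>V_m(L)u(L)^2 .
\end{equation}
For $L=1$ this follows from the boundary condition. Suppose that $L<1$ and \eqref{eq:atL} fails. Then $b=\sqrt{V_m(L)}$ satisfies $p(L)+b\ge0$. By \eqref{eq:tail}, $p\ge-b$ on $[L,1)$. This is impossible, since $p(1-)=-\beta_1<-b$.

On $(0,L)$, both $m$ and $\tilde m$ are rearrangements of $w|_{(0,L)}$. In particular, $m=\psi_L(u)$ a.e.\ there, where $\psi_L=\max\{\psi,w(L)\}$. We use the setting of Section~\ref{sec:criterion} with $\psi_L$, $r=q-\mu(m)$, $b_0=\beta_0$ and $b_1=-p(L-)\in[0,\infty]$. By \eqref{eq:Z} and \eqref{eq:atL},
\[
Z\ge Z(L)\ge u'(L)^2-V_m(L)u(L)^2>0\qquad\text{on }[0,L].
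\]
Let $v$ be the eigenfunction of $\mu(\tilde m)$. Since $\tilde m=m=w$ on $(L,1)$, the computation which gave \eqref{eq:picone} yields
\[
\big(\mu(\tilde m)-\mu(m)\big)\int_0^1v^2=\Big(Q_L(v)-\int_0^L\tilde mv^2\Big)+\int_L^1(v'-pv)^2 .
\]
The bracket is nonnegative, by Proposition~\ref{prop:main} and by \eqref{eq:HL} on $(0,L)$. If the right side vanished, $v$ would be a multiple of $u$ on $(0,L)$ and on $(L,1)$. This would give $\tilde m=m$.
\end{proof}

\begin{theorem}[Characterisation for monotone potentials]\label{thm:monotone}
Assume \eqref{eq:M}. There is exactly one critical weight whose eigenfunction is unimodal with $u(0)\ge u(1)$, and it is the only minimiser of \eqref{eq:min}.
\end{theorem}

\begin{proof}
Minimisers exist and are oriented, by Lemmas~\ref{lem:exist} and~\ref{lem:oriented}. If $\beta_0=\infty$, Theorem~\ref{thm:well} completes the proof. Let $\beta_0<\infty$. By Lemma~\ref{lem:equiv}, it suffices to show, for every profile, that an oriented $\mu$-critical weight $m$ coincides with any minimiser $\tilde m$ of $\mu$.

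Put $L=\max\{\ell(m),\ell(\tilde m)\}$. If $L=0$, then $m=w=\tilde m$. Let $L>0$. Since $\mu(\tilde m)\le\mu(m)$, we have $V_m\le V_{\tilde m}$. Lemma~\ref{lem:core}, applied to whichever weight has $\ell=L$, therefore gives $V_m(L)<\beta_1^2$. If $m\ne\tilde m$, Lemma~\ref{lem:compare} contradicts the minimality of $\tilde m$.
\end{proof}

For the profile \eqref{eq:bb}, let $u_a$ be the eigenfunction of the weight with favourable set $(a,a+c)$, where $0\le a\le1-c$. One extra inequality makes the necessary condition of \cite{SSZ} sufficient.

\begin{corollary}[Necessary and sufficient placement criterion]\label{cor:placement}
Assume \eqref{eq:bb} and \eqref{eq:M}. The optimal favourable set is a unique interval $(a_*,a_*+c)$. One has $a_*=0$ if and only if $u_0(0)\ge u_0(c)$. Otherwise $a_*$ is the only $a\in(0,1-c)$ such that
\[
u_a(a)=u_a(a+c)\qquad\text{and}\qquad u_a(0)\ge u_a(1).
\]
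\end{corollary}

\begin{proof}
Outside $(a,a+c)$ the function $u_a$ is strictly convex. By the boundary conditions and $\beta_1>0$, we have $u_a'>0$ on $(0,a]$ and $u_a'<0$ on $[a+c,1]$. On $(a,a+c)$ the coefficient $q-\lambda\kappa$ is nondecreasing, so $u_a$ is first concave and then convex, and it decreases on the convex part. Hence $u_a$ is unimodal.

It follows that the weight is critical exactly when $u_0(0)\ge u_0(c)$ if $a=0$, when $u_a(a)=u_a(a+c)$ if $0<a<1-c$, and when $u_a(1)\ge u_a(a)$ if $a=1-c$. In the first case it is oriented, and in the last case it is not. Now apply Proposition~\ref{prop:unimodal} and Theorem~\ref{thm:monotone}.
\end{proof}

\section{Explicit solutions by a Riccati shooting method}\label{sec:explicit}

\subsection{Constant potential and a general profile}

Let $q$ be constant and, without loss of generality, $\beta_0\le\beta_1$. If $\beta_0=\infty$, the minimiser is unique by Theorem~\ref{thm:well}. It is therefore symmetric, and equals the classical arrangement $w(|2x-1|)$ by Proposition~\ref{prop:unimodal}. We now assume $\beta_0<\infty$.

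For $\ell\in[0,1]$ define the rearrangement
\[
w_\ell(x):=\begin{cases}w(|2x-\ell|),&0<x<\ell,\\ w(x),&\ell<x<1.\end{cases}
\]
For $\lambda>0$ put $V=q-\lambda w$. We call $(\lambda,\ell)$ a \emph{shooting pair} if there is a locally Lipschitz function $P$ on $[0,1)$, positive on $(0,1)$, such that, with $P(1):=P(1-)$,
\begin{gather}
2P'=P^2-V\ \text{ in }(0,\ell),\qquad P'=P^2-V\ \text{ in }(\ell,1),\label{eq:S1}\\
P(0)=0,\qquad P(\ell)=\beta_0,\qquad P(1)=\beta_1,\label{eq:S2}\\
P\le\beta_0\ \text{ on }[0,\ell].\label{eq:S3}
\end{gather}

\begin{theorem}[All minimisers for a constant potential]\label{thm:constant}
Let $q$ be constant, $\beta_0\le\beta_1$ and $\beta_0<\infty$.
\begin{itemize}
\item If $\beta_0<\beta_1$, there is exactly one shooting pair $(\lambda,\ell)$. One has $\lambda=\lambda_*$, and $w_\ell$ is the only minimiser.
\item If $\beta_0=\beta_1$, then $\lambda_*$ is the least $\lambda$ which occurs in a shooting pair. The minimisers are the weights $w_\ell$ for which $(\lambda_*,\ell)$ is a shooting pair, and their mirror images. Two such values $\ell<\ell'$ can occur only if $q-\lambda_*w=\beta_0^2$ on $(\ell,\ell')$.
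\end{itemize}
\end{theorem}

\begin{proof}
Given a shooting pair, put
\begin{equation}\label{eq:pl}
p_\ell(x):=\sgn(\ell-2x)\,P(|2x-\ell|)\ \text{ on }[0,\ell],\qquad p_\ell(x):=-P(x)\ \text{ on }[\ell,1).
\end{equation}
Then $p_\ell'+p_\ell^2=q-\lambda w_\ell$, so $u=\exp\int_0^xp_\ell$ is a positive solution of \eqref{eq:pb} with $m=w_\ell$. Hence $\lambda=\lambda(w_\ell)$. The function $u$ is symmetric on $[0,\ell]$ and strictly decreasing on $[\ell/2,1]$. So $w_\ell$ is critical and oriented. If $\beta_0<\beta_1$, Theorem~\ref{thm:monotone} shows that $w_\ell$ is the minimiser. This determines both $\lambda$ and $\ell$, because $\ell/2$ is the maximum point of $u$.

We next note a consequence of \eqref{eq:S1}, \eqref{eq:S2} and the positivity of $P$:
\begin{equation}\label{eq:fall}
\text{if }s_1<s_2<1\text{ and }P(s_1)>P(s_2),\text{ then }\beta_1<P(s_2).
\end{equation}
Indeed, let $b=P(s_2)$. On a subset of $(s_1,s_2)$ of positive measure we have $P>b$ and $P'<0$, hence $V>b^2$. As $V$ is nondecreasing, $V>b^2$ on $(s_2,1)$. Then \eqref{eq:S1} gives $P<b$ on $(s_2,1]$.

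Conversely, let $m=\psi(u)$ be a minimiser. Then $u$ is unimodal. We may assume $u(0)\ge u(1)$, by Lemma~\ref{lem:oriented} if $\beta_0<\beta_1$ and by reflection otherwise. Since $\beta_1>0$, we have $u'(1)<0$. The first maximum point $x_0$ of $u$ thus satisfies $x_0<1$ and $u'(x_0)=0$. On $(x_0,1)$ the ratio $u''/u=q-\lambda_*\psi(u)$ is nondecreasing. A further zero of $u'$ there would give $u'(1)\ge0$, so $u'<0$ on $(x_0,1]$.

By \eqref{eq:Z}, $u'^2$ is a function of $u$. Every value taken by $u$ on $[0,x_0)$ is also taken on $(x_0,1]$. Hence $u'>0$ on $[0,x_0)$, and the inverses of the two branches of $u$ have opposite derivatives. So $u$ is symmetric on $[0,\ell]$, where $\ell=2x_0$, and $m=w_\ell$. Writing $u'/u$ in the form \eqref{eq:pl} defines a positive $P$ which satisfies \eqref{eq:S1} and \eqref{eq:S2} with $\lambda=\lambda_*$.

Suppose that \eqref{eq:S3} fails, and let $(\ell_0,\ell_1)\subseteq(0,\ell)$ be a maximal interval on which $P>\beta_0$. By \eqref{eq:fall} and $\beta_0\le\beta_1$, we must have $\ell_1=\ell=1$, and so $\beta_0=\beta_1$. Let $v=\exp\int_0^xp_{\ell_0}$, where $p_{\ell_0}$ is given by \eqref{eq:pl} with the same $P$. This function satisfies both boundary conditions, and
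\begin{align*}
Q(v)-\lambda_*\int_0^1w_{\ell_0}v^2&=\int_{\ell_0}^1(V+P'-P^2)v^2\\
&=-\int_{\ell_0}^1(P-\beta_0)'v^2=-2\int_{\ell_0}^1P(P-\beta_0)v^2<0 .
\end{align*}
Thus $\lambda(w_{\ell_0})<\lambda_*$, which is absurd. So $(\lambda_*,\ell)$ is a shooting pair.

Finally, let $(\lambda_*,\ell)$ and $(\lambda_*,\ell')$ be shooting pairs with $\ell<\ell'$. Their solutions agree on $[0,\ell]$, so the solution for $\ell'$ has $P(\ell)=\beta_0$. By \eqref{eq:S3} and \eqref{eq:fall}, it equals $\beta_0$ on $[\ell,\ell']$. Hence $V=\beta_0^2$ on $(\ell,\ell')$.
\end{proof}

\subsection{The closed classification for the bang--bang profile}

Let $q$ be constant and let $w$ be given by \eqref{eq:bb}. For $\lambda$ such that $0<\kappa\lambda-q<\pi^2/c^2$, put
\[
\omega=\sqrt{\kappa\lambda-q},\qquad k=\sqrt{\lambda+q},\qquad B=B(\lambda)=\omega\tan\frac{\omega c}{2},
\]
and, for $k<x\le y\le\infty$,
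\[
T_\lambda(x,y):=\int_x^y\frac{dt}{t^2-k^2}=\frac1k\Big(\artanh\frac kx-\artanh\frac ky\Big).
\]
As $\omega/k$ is nondecreasing in $\lambda$, both $B$ and $B/k$ increase strictly from $0$ to $\infty$. Let $\beta_*$ be the value of $B$ at the point where $B=k$. Then $B>k$ if and only if $B>\beta_*$. For $q=0$,
\[
\beta_*=\frac{2}{c\sqrt\kappa}\arctan\frac1{\sqrt\kappa}.
\]

\begin{corollary}[Closed classification]\label{cor:closed}
Assume \eqref{eq:bb}, and let $q\ge0$ be constant.
\begin{itemize}
\item[(a)] Let $\beta_0<\beta_1\le\infty$. The optimal placement $a_*$ is unique, and $a_*>0$ if and only if
\begin{equation}\label{eq:threshold}
\beta_0>\beta_*\qquad\text{and}\qquad T_{\lambda_0}(\beta_0,\beta_1)<1-c,\quad\text{where }B(\lambda_0)=\beta_0 .
\end{equation}
In that case $\lambda_*$ is the only solution with $k<B<\beta_0$ of
\begin{equation}\label{eq:interior}
T_\lambda(B,\beta_0)+T_\lambda(B,\beta_1)=1-c,
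\end{equation}
and $a_*=\frac12\big(1-c-T_{\lambda_*}(\beta_0,\beta_1)\big)$.
\item[(b)] Let $\beta_0=\beta_1=\beta$. The set of optimal placements is $\{0,1-c\}$ if $\beta<\beta_*$, the whole of $[0,1-c]$ if $\beta=\beta_*$, and $\{(1-c)/2\}$ if $\beta>\beta_*$.
\end{itemize}
\end{corollary}

For $q=0$, part (b) is the result of \cite{HKL,LLNP}.

\begin{proof}
The placement of $w_\ell$ is $a=(\ell-c)_+/2$. For a shooting pair with $\ell>c$, positivity and finiteness of $P$ force $\lambda$ into the above range. Then $P(s)=\omega\tan(\omega s/2)$ on $[0,c]$, so $P(c)=B$. On $(c,1)$, the derivative $P'$ has the sign of $B-k$.

(a) At the eigenvalue $\lambda(w)$ of the placement $a=0$, we have $u_0'(0)\ge0>u_0'(c)$ and $u_0>0$ on $[0,c]$. So $\lambda(w)$ lies in the above range, and on $[0,c]$ the function $u_0$ is a multiple of $\cos\omega(x-x_0)$, where $\omega x_0=\arctan(\beta_0/\omega)$. By Corollary~\ref{cor:placement}, $a_*>0$ if and only if $x_0>c/2$, that is, $\beta_0>B(\lambda(w))$. This means that $\beta_0>0$ and $\mu(\lambda_0w)<0$.

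Let $v$ solve the equation in \eqref{eq:pb} with $\lambda=\lambda_0$, $m=w$, $v(0)=1$ and $v'(0)=\beta_0$. The function $R=-v'/v$ satisfies $R(c)=\beta_0$ and $R'=R^2-k(\lambda_0)^2$ for $x>c$, so it is monotone there. By Sturm comparison, $\mu(\lambda_0w)<0$ exactly when $R$ reaches $\beta_1$ before $x=1$. This is \eqref{eq:threshold}.

For a shooting pair with $\ell>c$, the function $P$ must increase on $(c,1)$, because $\beta_0<\beta_1$. Such pairs are therefore exactly the solutions of
\[
k<B<\beta_0,\qquad \ell-c=2T_\lambda(B,\beta_0),\qquad 1-\ell=T_\lambda(\beta_0,\beta_1).
\]
The remaining assertions follow from Theorem~\ref{thm:constant}.

(b) The case $\beta=\infty$ was treated above. A shooting pair with $\ell>c$ has $B\le\beta=P(\ell)$, hence $B\ge k$ and $\beta\ge\beta_*$. So only the two end placements are optimal when $\beta<\beta_*$.

If $\beta=\beta_*$, take $\lambda$ with $B=k=\beta$. Every placement then has a positive eigenfunction with this eigenvalue, for which $u'/u=k$ on $(0,a)$ and $u'/u=-k$ on $(a+c,1)$. All placements are optimal, by Proposition~\ref{prop:unimodal}.

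If $\beta_*<\beta<\infty$, then $2T_\lambda(B,\beta)$ goes continuously from $\infty$ to $0$ as $B$ goes from $\beta_*$ to $\beta$. Where it equals $1-c$, we get a shooting pair $(\lambda,1)$ with $\beta^2>k^2=q-\lambda w(1)$. By Theorem~\ref{thm:well}, the centred interval is the only minimiser.
\end{proof}

For $c=0.5$, $\kappa=2$ and $q=0$ we have $\beta_*\approx1.74$. The corollary thus proves the four placements computed in \cite[Table~1]{SSZ}.

\subsection{Examples of non-uniqueness}

At $\beta_0=\beta_1=\beta_*$ in Corollary~\ref{cor:closed}(b), equality holds in \eqref{eq:wall} and there is a continuum of minimisers. So the strict inequality in Theorem~\ref{thm:well} cannot be relaxed, and the last condition in \eqref{eq:M} cannot be dropped. The order of the Robin parameters in \eqref{eq:M} and the single-well assumption in Theorem~\ref{thm:well} cannot be dropped either.

\begin{proposition}\label{prop:examples}
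For the profile \eqref{eq:bb}, there are at least two minimisers in each of the following cases:
\begin{itemize}
\item[(a)] $q(x)=\varepsilon x$ with $\varepsilon>0$ small, for suitable $\beta_0>\beta_1>0$;
\item[(b)] $\beta_0=\beta_1=\infty$, $c=1/3$ and $q=M\chi_{(1/3,2/3)}$ with $M$ large.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $0<\beta^-<\beta_1<\beta^+<\beta_*$, where $\beta_*$ is computed for $q=0$, and let $\beta_0$ range over $[\beta^-,\beta^+]$. Optimal sets are intervals, and the eigenvalue is jointly continuous in $(a,\beta_0,\varepsilon)$. By Corollary~\ref{cor:closed} and compactness, three facts hold for small $\varepsilon$. The centre $a=(1-c)/2$ is never optimal, the optimal placements lie to its left when $\beta_0=\beta^-$, and they lie to its right when $\beta_0=\beta^+$.

Consider the set of $\beta_0$ with an optimal $a\le(1-c)/2$, and the set of $\beta_0$ with an optimal $a\ge(1-c)/2$. They are closed and nonempty and cover $[\beta^-,\beta^+]$, so they meet. At a common point there are two minimisers, and $\beta_0>\beta_1$ by Theorem~\ref{thm:monotone}.

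(b) The mechanism is that of the dumbbells in \cite{CGIKO}. Testing with $\sin3\pi x$ on the favourable set $(0,1/3)$ gives $\lambda_*\le9\pi^2/\kappa$. Suppose that the minimiser $m_j$ is unique for a sequence $M_j\to\infty$. Then $m_j$ and its $L^2$-normalised eigenfunction $u_j$ are symmetric, and $Q(u_j)\le9\pi^2$. Along a subsequence, $m_j\to m$ weakly-$*$, and $u_j\to u$ weakly in $H^1$ and uniformly. The limit $u$ is symmetric and vanishes on $[1/3,2/3]$, so
\[
9\pi^2\le\int u'^2\le\frac{9\pi^2}{\kappa}\int mu^2\le9\pi^2 .
\]
Hence $u$ is a positive multiple of $|\sin3\pi x|$ on both outer thirds, and $m=\kappa$ there. This contradicts $m\ge-1$ and $\int m=(\kappa-2)/3$.
\end{proof}

\section{Conclusion}

A pointwise gradient inequality turns the first-order condition for \eqref{eq:min} into a proof of global optimality. For every resource profile, this gives uniqueness for single-well potentials under \eqref{eq:wall}, and uniqueness with a full characterisation for monotone potentials under \eqref{eq:M}. For constant potentials all minimisers are determined, and the bang--bang placement is given in closed form.

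In terms of the model with constant mortality, the best resources are arranged symmetrically on an interval attached to the less leaky end, and the remaining ones follow in decreasing order. For unequal Robin parameters, the favourable interval of a bang--bang weight leaves that end exactly under \eqref{eq:threshold}.

Two cases remain open. One is a single-well potential for which neither \eqref{eq:wall} nor \eqref{eq:M} or its mirror image applies, so that a weakly absorbing end competes with the bottom of the well. The other is a potential with several wells. Theorem~\ref{thm:criterion} is still available in both, but Proposition~\ref{prop:examples} shows that a classification must allow several minimisers.

\end{document}
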